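# Finite-state Strategies from Aggregations in Delay Games: A Characterization and a Doubly-exponential Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does an aggregation alone guarantee finite-state strategies in a delay game? Winter and Zimmermann obtain such strategies from an aggregation computed by a finite monitor, provided that a certain delay-free game has them. We determine for which monitors this proviso can be dropped. Here, a monitor computes a product in a finite semigroup and records the first and last state of a run.

For strong aggregations, the proviso can be dropped exactly if the semigroup satisfies a condition we call cycle absorption. For weak aggregations, it can be dropped exactly if the semigroup is locally a group. In both cases, doubly-exponentially many states suffice, whatever the aggregated acceptance condition is.

Two exponentials are also necessary. We construct automata with $3n+8$ states and a non-parity acceptance condition that is strongly aggregated by the maximal color. For every block size, their delay-aware winning strategies need $2^{2^{n-1}}$ states.

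## 1 Introduction

Does an aggregation alone guarantee finite-state strategies in a delay game? In such a game, Player $O$ answers the letters of Player $I$, but may look ahead before she does so. Winter and Zimmermann [13] analyze these games through *aggregations*. An aggregation assigns one of finitely many summaries to each piece of a run. It is *strong* if acceptance is preserved whenever the pieces are replaced by pieces of bounded length with the same summaries. It is *weak* if this is only required when the original pieces have bounded length as well.

Their main theorem draws two conclusions from a strong aggregation computed by a finite monitor. The first is unconditional: if some lookahead suffices, then so does an exponential one. The second has a proviso: Player $O$ has a finite-state winning strategy *if* she has one in an associated delay-free game. This has to be established separately for each acceptance condition.

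The proviso might seem superfluous, since a strong aggregation allows long pieces to be shortened. For the aggregation used for parity conditions, the maximal color, this intuition is correct. A single occurrence of a large color can stand in for an arbitrarily long stretch of a play. For the aggregation used for Muller conditions, the set of visited states, it is wrong. Player $I$ can spread the relevant visits further and further apart, until each bounded piece contains at most one. The aggregation then no longer restricts how acceptance depends on their order.

We locate the exact boundary between these behaviors. We consider aggregations that map a piece to its first state, its last state, and the product of its transition labels in a finite semigroup $S$. Every automaton covered by the framework of [13] has an aggregation of this form. Our results are as follows.

- **Counterexamples (Section 3).** If $S$ is not *cycle-absorbing*, then it strongly aggregates a Borel condition for which Player $O$ wins without delay, but has no finite-state, and even no computable, winning strategy for any block size.
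- **Characterization (Section 4).** If $S$ is cycle-absorbing, then the proviso holds for every condition it strongly aggregates, Borel or not. If Player $O$ wins for an $n$-state automaton, she has a delay-aware winning strategy with $2^{2^{O(n^2|S|^3)}}$ states. For weak aggregations, the same guarantee holds exactly for the semigroups that are locally groups.
- **Lower bound (Section 5).** The doubly-exponential order is optimal, already for conditions that are strongly aggregated by the maximal color.

**Related Work.** Delay games go back to Hosch and Landweber [8] and to Holtmann, Kaiser, and Thomas [7]. Klein and Zimmermann [9] proved tight exponential bounds on the lookahead for deterministic parity automata. Our lower bound uses their bad $j$-pairs. Aggregations generalize constructions for these automata, for parity automata with costs [16], and for max-automata [15].

The doubly-exponential lower bound in [13] concerns a transducer that must store the lookahead, and the one in [14] concerns the lookahead itself. Ours holds for delay-aware strategies, which read the lookahead for free, however long it is. To our knowledge, neither a counterexample to the proviso nor a memory bound derived from an aggregation alone was known.

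If arbitrary pieces may be substituted, without any length bound, then one obtains exactly the $\omega$-regular languages (see [3, Section 3]). Other characterizations of finite memory concern memory that is independent of the arena [4] or arenas that may be infinite [6]. Our memory depends on the finite transition structure, but not on the acceptance condition.

For monoids, cycle absorption defines the chains of simple semigroups. Kunc [10] identified this class when characterizing certain well-quasi-orders on words, which were introduced by Bucher, Ehrenfeucht, and Haussler [5]. Our detours are modeled on the rewriting steps $a\to awa$ of [5]. Popping them from a stack adapts the cycle decomposition used for first cycle games [1]. The insertion of idempotents in Lemma 4 is a standard device of semigroup theory [12].

## 2 Preliminaries

### 2.1 Automata and Games

We use the definitions of [13]. An automaton $\mathfrak A=(Q,\Sigma_I\times\Sigma_O,q_I,\delta,\mathrm{Acc})$ is deterministic and complete, and $\mathrm{Acc}\subseteq\delta^\omega$ is an arbitrary set of accepting runs. Runs are sequences of transitions and may start in any state. A *cycle* is a non-empty finite run that ends where it starts. The *state sequence* of a run lists the source states of its transitions.

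Let $f\colon\mathbb N\to\mathbb N\setminus\{0\}$. In round $i$ of the delay game $\Gamma_f(L)$, Player $I$ supplies $f(i)$ letters from $\Sigma_I$, and then Player $O$ supplies one from $\Sigma_O$. She wins if the resulting pair of infinite words belongs to $L$. The Gale-Stewart game $\Gamma(L)$ is the case where $f$ is always $1$. There, a finite-state strategy is one implemented by a Moore machine.

In the block game $\Gamma^d(L)$, the players produce blocks $\overline{a_0},\overline{a_1},\dots\in\Sigma_I^d$ and $\overline{b_0},\overline{b_1},\dots\in\Sigma_O^d$. Player $O$ chooses $\overline{b_i}$ after seeing $\overline{a_{i+1}}$. A *delay-aware finite-state strategy* consists of a deterministic finite automaton over $\Sigma_I^d$ and an output function $\lambda$. It plays
$$\overline{b_i}=\lambda(s,\overline{a_i},\overline{a_{i+1}}),$$
where $s$ is the state reached on $\overline{a_0}\cdots\overline{a_{i-1}}$.

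A Moore machine that wins with constant lookahead yields a delay-aware winning strategy with equally many states [13, Lemma 2]. Thus, our negative results apply to such machines as well.

### 2.2 Semigroups

Throughout, $S$ is a finite semigroup and $S^1$ is $S$ with an identity adjoined. We write $x\le_J y$ if $x\in S^1yS^1$. Every element has an idempotent power. We use two further standard facts (see, e.g., [11]).

- **(F1)** If $x\in S$, $y\in S^1$, and $x\le_J yx$, then $x=y'yx$ for some $y'\in S^1$.
- **(F2)** Every word of length $|S|$ over $S$ has a non-empty prefix whose product $x$ satisfies $xe=x$ for some idempotent $e\in S$.

The first is the stability of finite semigroups. For the second, either two prefixes have the same product, or the prefixes take all values in $S$, including an idempotent one.

### 2.3 Aggregations

Let $s$ map the non-empty finite runs of $\mathfrak A$ to a finite set. Consider runs $\rho=\pi_0\pi_1\cdots$ and $\rho'=\pi_0'\pi_1'\cdots$, cut into non-empty pieces with $s(\pi_i)=s(\pi_i')$ for all $i$. The map $s$ is a *strong aggregation* if $\rho\in\mathrm{Acc}$ implies $\rho'\in\mathrm{Acc}$ whenever $\sup_i|\pi_i'|<\infty$. It is a *weak aggregation* if this holds whenever, in addition, $\sup_i|\pi_i|<\infty$. A *monitor* is a deterministic finite automaton that reads $\pi$ and ends in the state $s(\pi)$.

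A labeling $c\colon\delta\to S$ extends multiplicatively to finite runs, with $c(\varepsilon)=1\in S^1$. We call $c(\pi)$ the *value* of $\pi$. The *profile* of a non-empty run $\pi$ from $q$ to $q'$ is $(q,c(\pi),q')$.

**Definition 1.** An automaton is *strongly (weakly) $S$-aggregated* if, for some labeling $c\colon\delta\to S$, the profile map is a strong (weak) aggregation.

Profiles are computed by a monitor. Conversely, suppose that a monitor computes a strong (weak) aggregation $s$, and let $S$ be its transition semigroup. The value of $\pi$ in $S$ determines $s(\pi)$, so the automaton is strongly (weakly) $S$-aggregated.

We need the main result of [13], specialized to profiles. For $w\in\Sigma_I^+$, let $r_w$ be the set of profiles of runs with input component $w$. Let $R$ contain the sets that equal $r_w$ for infinitely many $w$.

In the *reduced game*, Player $I$ first picks $r_0\in R$, and Player $O$ makes a dummy move. In round $i\ge1$, he picks $r_i\in R$, and she picks a profile $m_i=(q_{i-1},x_i,q_i)\in r_{i-1}$, where $q_0=q_I$. She wins if $m_1m_2\cdots$ is *good*, i.e., if it is the profile sequence of some accepting run cut into pieces of bounded length.

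**Proposition 1 ([13, Theorem 1]).** *Let $\mathfrak A$ be strongly $S$-aggregated with $n$ states, and let $d=2^{n^2(n^2|S|+1)}$.*

1. *If Player $O$ wins $\Gamma_f(L(\mathfrak A))$ for some $f$, then she wins the reduced game.*
2. *A finite-state winning strategy for her in the reduced game yields a delay-aware one for $\Gamma^d(L(\mathfrak A))$ with the same number of states.*

## 3 When Does an Aggregation Guarantee Finite Memory?

We say that $\mathfrak A$ has the *finite-state property* if the following holds: if Player $O$ wins $\Gamma_f(L(\mathfrak A))$ for some $f$, then she has a delay-aware finite-state winning strategy for $\Gamma^d(L(\mathfrak A))$ for some $d$.

**Definition 2.** The semigroup $S$ is *cycle-absorbing* if, for all $m\ge1$, all idempotents $e_0,\dots,e_m$ with $e_m=e_0$, and all $x_i\in e_{i-1}Se_i$ ($1\le i\le m$), there is an $i$ with
$$x_i\le_J x_1\cdots x_m .$$
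It is *locally a group* if $eSe$ is a group for every idempotent $e$.

Think of the $e_i$ as places on a cycle where Player $I$ can wait, and of the $x_i$ as the steps between them. Cycle absorption requires one of the steps to generate the same ideal as the entire cycle.

**Theorem 1.** *Let $S$ be a finite semigroup.*

1. *All strongly $S$-aggregated automata have the finite-state property if, and only if, $S$ is cycle-absorbing.*
2. *All weakly $S$-aggregated automata have the finite-state property if, and only if, $S$ is locally a group.*

*In both positive cases, $2^{2^{O(n^2|S|^3)}}$ states suffice for an automaton with $n$ states.*

**Example 1.**

- Suppose that $x\le_J xy$ or $y\le_J xy$ for all $x,y\in S$. Then $S$ is cycle-absorbing, by induction on $m$. For monoids the converse holds too: take all $e_i=1$.
- In particular, $(\{0,\dots,k\},\max)$ is cycle-absorbing. For $k\ge1$, it is not locally a group.
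- The non-empty subsets of $\{a,b\}$ under union form a cycle-absorbing semigroup. Either some $x_i$ is $\{a,b\}$, or all $x_i$ are the same singleton.
- The non-empty subsets of $\{a,b,c\}$ do not. Take $e_0=e_1=e_2=\{a\}$, $x_1=\{a,b\}$, and $x_2=\{a,c\}$.

The rest of this section proves the two "only if" directions of Theorem 1.

### 3.1 Counterexamples for Strong Aggregations

A set of infinite words is *prefix-independent* if it is closed under adding and removing finite prefixes.

**Theorem 2.** *Suppose that $S$ is not cycle-absorbing, and let $W\subseteq\{0,1\}^\omega$ be non-empty and prefix-independent. There is a strongly $S$-aggregated automaton $\mathfrak A_W$ with the following properties.*

1. *Player $O$ wins $\Gamma(L(\mathfrak A_W))$.*
2. *If she has a delay-aware finite-state winning strategy for some block size, then $W$ contains an ultimately periodic word.*
3. *If she has a computable winning strategy for some block size, or for some computable delay function, then $W$ contains a computable word.*

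*Proof.* Fix $e_i$ and $x_i$ violating Definition 2. Let $\Sigma_I=\{\mathsf{wait},\mathsf{go}\}$ and $\Sigma_O=\{0,1\}$. The states are the triples $(i,b,h)\in\{0,\dots,m-1\}\times\{0,1\}^2$, and $(0,0,0)$ is initial. The transitions from $(i,b,h)$ are as follows.

- Input $\mathsf{wait}$ leaves the state unchanged, with label $e_i$.
- If $i<m-1$, input $\mathsf{go}$ leads to $(i+1,b,h)$, with label $x_{i+1}$.
- If $i=m-1$, input $\mathsf{go}$ with output $b'$ leads to $(0,b',1-h)$, with label $x_m$. This transition *emits* $b'$.

Call a non-empty finite run *heavy* if its value is $\le_J x_1\cdots x_m$. Every run with a heavy factor is heavy. We make two observations.

(i) A run with at most one $\mathsf{go}$ is not heavy. Its value is $x_i$ or $e_i$ for some $1\le i\le m$. We have $x_i\not\le_J x_1\cdots x_m$ by assumption, and $x_i\le_J e_i$.

(ii) The profile of a run that is not heavy determines the word it emits. Indeed, a run emitting two bits has a factor of value $x_1\cdots x_m$. So at most one bit is emitted. This happens exactly if the last component of the state changes, and the final state then stores the bit.

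An infinite run is *dense* if, for some $N$, heavy factors of length at most $N$ start at infinitely many positions. A run is accepting if it is dense, or emits only finitely many bits, or emits a word in $W$.

We check that profiles form a strong aggregation. Let $\rho$ be accepting, and let $\rho$ and $\rho'$ be cut into pieces with equal profiles, those of $\rho'$ having length at most $B$.

Suppose first that $\rho$ is dense with bound $N$. Each of its heavy factors of length at most $N$ lies within $N$ consecutive pieces. The corresponding pieces of $\rho'$ form a heavy factor of length at most $NB$. Hence $\rho'$ is dense. It is also dense if infinitely many pieces are heavy.

In the remaining case, $\rho$ is accepted because of its emitted word. By (ii), almost all pairs of corresponding pieces emit the same word. So the words emitted by $\rho$ and $\rho'$ are both finite or have a common infinite suffix. Again, $\rho'$ is accepting.

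1.) Player $O$ wins by emitting the bits of a fixed word in $W$.

2.) Consider a winning strategy with $\mu$ states for block size $d$. Let $A=\mathsf{wait}^d$ and $G=\mathsf{go}\,\mathsf{wait}^{d-1}$, and let Player $I$ play
$$A^{\mu!}\,G\,A^{2\mu!}\,G\,A^{3\mu!}\,G\cdots.$$
The resulting run emits infinitely many bits, and by (i) it is not dense. Thus, it emits a word in $W$.

All words $A^{j\cdot\mu!}$ with $j\ge1$ induce the same map on the states of the strategy. Hence the states $s_j$ reached just before the $j$-th block $G$ form an ultimately periodic sequence. The answer to the $j$-th $\mathsf{go}$ is the first letter of $\lambda(s_j,G,A)$, and every $m$-th answer is emitted. So the emitted word is ultimately periodic.

3.) On the input $\mathsf{wait}\,\mathsf{go}\,\mathsf{wait}^2\,\mathsf{go}\,\mathsf{wait}^3\,\mathsf{go}\cdots$, the emitted word is computable. As before, it lies in $W$. ∎

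To rule out finite-state strategies, let $W$ consist of the words with infinitely many $1$'s and arbitrarily long factors of $0$'s. To rule out computable ones, let $W$ consist of the non-computable words. Both choices give Borel acceptance conditions.

The argument also works for the Muller aggregation $s_{\mathrm{mllr}}$ exactly as defined in [13]. It maps a run to the set of states in its state sequence.

**Example 2.** Take the states $0,1,2,3$ and the outputs $1,2,3$. From every state, $\mathsf{wait}$ leads to $0$, and $\mathsf{go}$ with output $j$ leads to $j$. Call a finite run heavy if its state sequence contains two different non-zero states. The *trace* of a run arises from its state sequence by deleting all $0$'s and then merging adjacent equal states. Accept if the run is dense, or eventually stays in $0$, or has an infinite trace that is not ultimately periodic.

The map $s_{\mathrm{mllr}}$ determines whether a union of consecutive pieces is heavy. It also determines the trace of a piece that is not heavy. So the case distinction above shows that it is a strong aggregation.

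Player $O$ wins by answering the letters $\mathsf{go}$ with a word that has no equal neighbors and is not ultimately periodic. Against a finite-state strategy, the input from Item 2 produces a run that is not dense, leaves $0$ infinitely often, and has a finite or ultimately periodic trace. This run is rejecting.

### 3.2 Counterexamples for Weak Aggregations

Here, the familiar unboundedness language (see [2]) suffices.

**Lemma 1.** *If $S$ is not locally a group, then some weakly $S$-aggregated automaton lacks the finite-state property.*

*Proof.* A finite monoid with only one idempotent is a group. So there are idempotents $e\ne e'$ with $e'\in eSe$, which implies $ee'=e'e=e'$. Take one state, one input letter, and the outputs $e$ and $e'$, which also serve as labels. Accept if the output contains infinitely many $e'$ and arbitrarily long factors $e^N$.

A piece has value $e'$ exactly if it contains $e'$. If the pieces of a run have length at most $B$, then a factor $e^{(N+1)B}$ contains $N$ consecutive pieces of value $e$. Hence profiles form a weak aggregation. Player $O$ wins without delay, but every finite-state strategy produces an ultimately periodic output, which is rejected. ∎

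## 4 Constructing Finite-state Strategies

We now prove the "if" directions of Theorem 1. The core is a result on games without delay.

**Theorem 3.** *Let $S$ be cycle-absorbing, and let $\mathfrak A$ be strongly $S$-aggregated with $E\ge2$ transitions. If Player $O$ wins $\Gamma(L(\mathfrak A))$, then she has a finite-state winning strategy with $2^{E^{O(|S|^2)}}$ states.*

The strategy stores the run so far, but forgets cycles that the preceding transitions absorb. We study these cycles before proving the theorem. Until the end of Subsection 4.2, fix $S$ and $\mathfrak A$ as in Theorem 3, together with the labeling $c$, and put $K=2|S|$.

### 4.1 Detours

The *window* of a finite run $\pi$ is its suffix of length $\min\{K,|\pi|\}$. Let $|\pi|\ge K$ and let $p$ be its window. A word $\ell\in\delta^*$ is a *detour after $\pi$* if $p\ell$ is a run with window $p$ and $c(p\ell)=c(p)$. If $|\pi|<K$, then the only detour after $\pi$ is the empty word. In both cases, the detours after $\pi$ depend only on its window.

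**Lemma 2.**

1. *Inserting or deleting a detour after a prefix of a finite run yields a run with the same window and profile.*
2. *Let $\pi uv$ be a run with $|\pi|\ge K$, and let $\ell$ be a detour after $\pi u$. Then $uv$ is a detour after $\pi$ if, and only if, $u\ell v$ is.*
3. *The detours after a run are closed under concatenation.*

*Proof.* If $\ell$ is a non-empty detour after $\pi$, then $\pi$ and $\pi\ell$ have the same window and profile. This persists when the same transitions are appended to both, which gives Item 1. For Item 2, let $p$ be the window of $\pi$. Then $\ell$ is a detour after $pu$, so Item 1 applies to $puv$ and $pu\ell v$. Item 3 is trivial for $|\pi|<K$, and otherwise follows from Item 2 with $v=\varepsilon$. ∎

**Lemma 3.** *Let $t_1t_2\cdots$ be a run, and let $\ell_i$ be a detour after $t_1\cdots t_i$ for each $i$. If $t_1\ell_1t_2\ell_2\cdots$ is accepting, then so is $t_1t_2\cdots$.*

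*Proof.* For $0\le r\le K$, obtain $\rho_r$ from $t_1t_2\cdots$ by inserting only those $\ell_i$ with $(i\bmod K)\ge r$. By Lemma 2, $\rho_r$ is a run, and its prefix ending with $t_i$ has the same window $p_i$ as $t_1\cdots t_i$.

Let $r<K$. Consider the factors $p_i\ell_i$ of $\rho_r$ with $i\equiv r\pmod K$ and $\ell_i\neq\varepsilon$. They are pairwise disjoint, since at least $K$ transitions lie between $\ell_i$ and $\ell_{i+K}$. Use them as pieces, and let every other transition be a piece of its own.

Replacing each $p_i\ell_i$ by $p_i$ preserves profiles and yields $\rho_{r+1}$, cut into pieces of length at most $K$. So acceptance passes from $\rho_r$ to $\rho_{r+1}$, and hence from $\rho_0$ to $\rho_K=t_1t_2\cdots$. ∎

The next lemma is the only place where the proof of Theorem 3 uses cycle absorption.

**Lemma 4.** *For every cycle $u$, the run $u^\omega$ has a factor $p$ of length $K$ with $c(p)\le_J c(u)$.*

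*Proof.* Cut $u^K$ into $m=2|u|$ factors $v_0,\dots,v_{m-1}$ of length $|S|$, and read indices modulo $m$. By (F2), we have $v_i=v_i'v_i''$ with $v_i'\neq\varepsilon$ and $c(v_i')e_i=c(v_i')$ for an idempotent $e_i$. For $1\le i\le m$, put
$$x_i=e_{i-1}\,c(v_{i-1}''v_i')\in e_{i-1}Se_i .$$
In the product, the inner idempotents are absorbed:
$$x_1\cdots x_m=e_0\,c(v_0''v_1\cdots v_{m-1}v_0').$$
The run on the right is a rotation of $u^K$, so it contains $u$. Thus $x_1\cdots x_m\le_J c(u)$, and cycle absorption gives an $i$ with $x_i\le_J c(u)$. The factor $p=v_{i-1}v_i$ has value $c(v_{i-1}')\,x_i\,c(v_i'')\le_J x_i$. ∎

A finite run is *reduced* if it has no prefix $\pi\ell$ with $\ell$ a non-empty detour after $\pi$. Factors of reduced runs are reduced.

**Lemma 5.** *Reduced runs have length at most $E^{O(|S|^2)}$.*

*Proof.* Put $P=E^K$ and $C=(P+1)(P|S|+1)$. The *height* of $x\in S$ is the number of $y\in S$ with $x\le_J y$. We show by induction on $h$ that the value of every reduced run of length at least $KC^h$ has height greater than $h$. For $h=|S|$, this proves the lemma. The case $h=0$ is trivial.

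Let $h\ge1$. Suppose that $\pi$ is reduced, $|\pi|\ge KC^h$, and $x=c(\pi)$ has height at most $h$. Choose $P|S|+1$ disjoint segments of $\pi$, each made of $P+1$ consecutive chunks of length $KC^{h-1}$.

The value $y$ of a chunk satisfies $x\le_J y$, so every element above $y$ is above $x$. By induction, $y$ has height at least $h$. Hence $x$ and $y$ have the same elements above them, and $y\le_J x$.

In each segment, two chunks have the same window $p'$. So the segment has a factor $p'u$, where $u$ is a non-empty sequence of chunks that ends with $p'$. Then $u$ is a cycle with $c(u)\le_J x$, and every factor of $u^\omega$ of length $K$ occurs in $p'u$. By Lemma 4, the segment contains a factor $p$ of length $K$ with $c(p)\le_J x$.

For each segment, record such a factor $p$ and the value of the prefix of $\pi$ ending with it. Two segments have the same record. So $\pi$ has prefixes $\gamma p$ and $\gamma p\ell$, both ending with $p$, such that $\ell\ne\varepsilon$ and $c(\gamma p)=c(\gamma p\ell)$.

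Since $c(p)\le_J x\le_J c(\gamma p)$, fact (F1) gives $y'\in S^1$ with $y'c(\gamma p)=c(p)$. Therefore
$$c(p\ell)=y'c(\gamma p\ell)=y'c(\gamma p)=c(p).$$
Thus $\ell$ is a detour after $\gamma p$, a contradiction. ∎

### 4.2 Gale-Stewart Games

We fix a memory structure first, which leaves finitely many candidate strategies. These candidates then serve to rank the histories of an arbitrary winning strategy. The moves made at histories of minimal rank determine a candidate that wins.

*Proof of Theorem 3.*

**The memory.** Let $Z$ be the set of reduced runs from $q_I$, including the empty one. It is prefix-closed, and $|Z|\le 2^{E^{O(|S|^2)}}$ by Lemma 5.

Let $t$ be a transition continuing $z\in Z$. If $zt$ is reduced, put $z\cdot t=zt$. Otherwise, $zt=z'\ell$ for a non-empty detour $\ell$ after some prefix $z'$ of $z$. Fix such a factorization and put $z\cdot t=z'$. By Lemma 2, the memory state reached from $\varepsilon$ on a non-empty run has the same window and profile as that run.

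A *candidate* is a map $\tau\colon Z\times\Sigma_I\to\Sigma_O$. In memory state $z$, it answers $a$ by $\tau(z,a)$ and updates the memory with the resulting transition. A Moore machine with state set $Z\times\Sigma_O$ implements it. A *$\tau$-path from $z$* is a finite sequence of transitions that can arise in this way, starting in memory state $z$. We show that some candidate is winning.

**Ranks.** Fix a winning strategy $\sigma$ for Player $O$. Let $T$ be the set of finite runs from $q_I$ consistent with $\sigma$, including the empty one. We say that $\theta\in T$ *covers* $t_1\cdots t_N$ if $T$ contains a run
$$\theta\,\ell_0\,t_1\ell_1\cdots t_N\ell_N$$
in which each $\ell_i$ is a detour after the part preceding it. For each candidate $\tau$ and each $z\in Z$, define
$$\mathrm{rk}_\theta(\tau,z)=\sup\{N\mid\theta\text{ covers all }\tau\text{-paths from }z\text{ of length at most }N\}\in\mathbb N\cup\{\infty\}.$$
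The vector $\mathrm{rk}_\theta$ has finitely many coordinates. So the pointwise order on these vectors is well-founded.

Write $\theta\rightsquigarrow\theta'$ if $\theta'=\theta\ell\in T$ for a detour $\ell$ after $\theta$. By Lemma 2, this relation is reflexive and transitive, and $\theta$ covers everything that $\theta'$ covers. Hence
$$\theta\rightsquigarrow\theta'\quad\text{implies}\quad \mathrm{rk}_\theta\ge\mathrm{rk}_{\theta'}. \tag{1}$$
Call $\theta$ *stable* if equality holds for all such $\theta'$. By well-foundedness, every $\theta\in T$ has a stable $\theta'$ with $\theta\rightsquigarrow\theta'$.

**The candidate.** We assign stable runs $\theta_z\in T$ to some memory states $z$, by induction on $|z|$. Put $\theta_\varepsilon=\varepsilon$. If $zt\in Z$, the run $\theta_z$ is defined, and $\theta_zt\in T$, then choose a stable $\theta_{zt}$ with $\theta_zt\rightsquigarrow\theta_{zt}$. Call $z$ *live* if $\theta_z$ is defined. Prefixes of live states are live. By Lemma 2, $\theta_z$ and $z$ have the same window and, if non-empty, the same profile.

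For live $z$, let $\tau(z,a)$ be the answer of $\sigma$ to the letter $a$ after the history $\theta_z$. Define $\tau$ arbitrarily elsewhere. From now on, $\tau$ denotes this candidate.

Let $z$ be live, let $t$ be a $\tau$-path of length one from $z$, and let $z'=z\cdot t$. Then $\theta_zt\in T$. We claim that
$$z'\text{ is live}\quad\text{and}\quad\mathrm{rk}_{\theta_zt}\ge\mathrm{rk}_{\theta_{z'}}. \tag{2}$$
If $z'=zt$, this follows from (1). Otherwise, $zt=z't_1\cdots t_k$, where $t_1\cdots t_k$ is a non-empty detour after the live prefix $z'$ of $z$. It is then also a detour after $\theta_{z'}$. By construction,
$$\theta_zt=\theta_{z'}\,t_1\ell_1\cdots t_{k-1}\ell_{k-1}\,t_k ,$$
where each $\ell_i$ is a detour after the part preceding it. Lemma 2 gives $\theta_{z'}\rightsquigarrow\theta_zt$. As $\theta_{z'}$ is stable, the two ranks are equal. This proves (2).

Next, we show that
$$\mathrm{rk}_{\theta_z}(\tau,z)=\infty\quad\text{for every live }z. \tag{3}$$
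We prove by induction on $N$ that all these ranks are at least $N$. This is trivial for $N=0$. Let $t\pi$ be a $\tau$-path from a live $z$, with $t$ a transition and $|\pi|\le N$, and put $z'=z\cdot t$. By (2) and the induction hypothesis, $\mathrm{rk}_{\theta_zt}(\tau,z')\ge N$. So $\theta_zt$ covers $\pi$, and hence $\theta_z$ covers $t\pi$.

**The candidate wins.** Let $\rho$ be the run of a play consistent with $\tau$. By (2), all its memory states are live. Let $z$ be a shortest memory state that occurs infinitely often. It has the same window as arbitrarily long prefixes of $\rho$, so $|z|\ge K$.

Cut $\rho=\pi_0\pi_1\pi_2\cdots$ into non-empty pieces such that the memory is $z$ after each piece and is never shorter than $z$ after $\pi_0$. An update either appends a transition or passes to a prefix. So all memory states after $\pi_0$ extend $z$.

Thus, for $i\ge1$, the updates turn $z\pi_i$ into $z$ by deleting detours that lie behind the prefix $z$. By Item 2 of Lemma 2, $\pi_i$ is a detour after $z$, and hence after $\theta_z$.

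We now build runs $\eta_0,\eta_1,\ldots\in T$, each extending the previous one, with $\theta_z\rightsquigarrow\eta_i$. Start with $\eta_0=\theta_z$. Given $\eta_{i-1}$, stability of $\theta_z$ and (3) yield $\mathrm{rk}_{\eta_{i-1}}(\tau,z)=\infty$. So $\eta_{i-1}$ covers the $\tau$-path $\pi_i$. Let $\eta_i\in T$ witness this. It extends $\eta_{i-1}$ by the detour $\pi_i$ with further detours inserted. Lemma 2 gives $\theta_z\rightsquigarrow\eta_i$.

The limit of the $\eta_i$ is consistent with $\sigma$, and hence accepting. It arises from $\theta_z\pi_1\pi_2\cdots$ by inserting detours, where we merge adjacent ones. By Lemma 3, the run $\theta_z\pi_1\pi_2\cdots$ is accepting.

Finally, $\theta_z$ and $\pi_0$ both have the profile of $z$. Replace the piece $\theta_z$ by $\pi_0$, and keep all later transitions as pieces of length one. The aggregation shows that $\rho$ is accepting. ∎

### 4.3 Block Games

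**Theorem 4.** *Let $S$ be cycle-absorbing, let $\mathfrak A$ be strongly $S$-aggregated with $n$ states, and let $d$ be as in Proposition 1. If Player $O$ wins $\Gamma_f(L(\mathfrak A))$ for some $f$, then she has a delay-aware winning strategy for $\Gamma^d(L(\mathfrak A))$ with $2^{2^{O(n^2|S|^3)}}$ states.*

*Proof.* We describe the reduced game by an automaton $\mathfrak C$ with input alphabet $R$ and output alphabet $Q\times S\times Q$. Its states are the pairs in $R\times Q$ and a sink. From $(r,q)$, input $r'$ with output $(q,x,q')\in r$ leads to $(r',q')$, with label $x$. All other transitions lead to the sink and are labeled arbitrarily. A run is accepting if it avoids the sink and its output sequence is good.

We claim that $\mathfrak C$ is strongly $S$-aggregated. Fix a representative run of $\mathfrak A$ for each profile that occurs in $\mathfrak A$. For a run $\xi$ of $\mathfrak C$ avoiding the sink, let $\mathrm{rep}(\xi)$ be the concatenation of the representatives of its outputs. This is a run of $\mathfrak A$. The representatives have bounded length. So, by the definition of goodness and the aggregation for $\mathfrak A$, an infinite such $\xi$ is accepting exactly if $\mathrm{rep}(\xi)$ is.

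Now let $\xi_0\xi_1\cdots$ be accepting, and let $\xi_0'\xi_1'\cdots$ have pieces of bounded length with the same profiles. No $\xi_i'$ ends in the sink, so the second run avoids it. The runs $\mathrm{rep}(\xi_i)$ and $\mathrm{rep}(\xi_i')$ have equal profiles, and the latter have bounded length. Hence $\mathrm{rep}(\xi_0'\xi_1'\cdots)$ is accepting, which proves the claim.

Since $|R|\le2^{n^2|S|}$, the automaton $\mathfrak C$ has $2^{O(n^2|S|)}$ transitions. By Proposition 1, Player $O$ wins the reduced game. So, for every $r_0\in R$, she wins the Gale-Stewart game of $\mathfrak C$ with initial state $(r_0,q_I)$. Theorem 3 gives a winning strategy with $2^{2^{O(n^2|S|^3)}}$ states for each of these games.

Take their disjoint union, and add $|R|+1$ states that read $r_0$ and make the dummy move. The result wins the reduced game, and Proposition 1 completes the proof. ∎

### 4.4 Weak Aggregations

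Together with Theorem 4, the next lemma completes the proof of Theorem 1.

**Lemma 6.** *If $S$ is locally a group, then it is cycle-absorbing, and every weakly $S$-aggregated automaton is strongly $S$-aggregated.*

*Proof.* Let $e$ be idempotent and $y\in S$. As $eye$ is invertible in $eSe$, we have $e\le_J y$. So every element of $eSe'$ is $\le_J$-below all of $S$, which gives cycle absorption.

By (F2), the value $x$ of a run of length $|S|$ is also below all of $S$. If $y\in S$ and $(yx)^j$ is idempotent, then (F1) gives $x\in S^1(yx)^j$. Hence
$$x(yx)^j=x. \tag{4}$$

Fix a weakly $S$-aggregated automaton. Relate two infinite runs if both can be cut into pieces of bounded length with equal profiles. Let $\sim$ be the transitive closure of this relation. It preserves acceptance in both directions.

*Claim.* Let $\alpha\kappa\rho$ be a run, where $\alpha$ is finite, $\kappa$ is a cycle at $q$ with idempotent value $e$, and $\rho$ visits $q$ infinitely often. Then $\alpha\kappa\rho\sim\alpha\kappa^\omega$.

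Cut $\rho$ into pieces of length $|S|$. For each of the finitely many distinct pieces $\pi$, fix a run $\eta$ from the end of $\pi$ to its start that contains $\kappa\kappa$. It exists because $\rho$ starts in $q$ and keeps returning there. By (4), we can replace $\pi$ by some $\pi(\eta\pi)^j$ with $j\ge1$ and the same profile.

Cut the new run after $\alpha$, and in the middle of one factor $\kappa\kappa$ of each new piece. This gives $\alpha\beta_1\beta_2\cdots$, where the $\beta_i$ are cycles at $q$ of bounded length that begin and end with $\kappa$. In particular, $c(\beta_i)\in eSe$.

Those values of cycles at $q$ that lie in $eSe$ form a subsemigroup $G$ of this finite group, and thus a subgroup. For each $g\in G$, fix a cycle $\gamma(g)$ at $q$ with value $g$. Put $g_0=e$ and $g_i=c(\beta_1\cdots\beta_i)$. Replacing each $\beta_i$ by $\gamma(g_{i-1}^{-1})\gamma(g_i)$ and regrouping yields
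$$\alpha\;\gamma(e)\;\big(\gamma(g_1)\gamma(g_1^{-1})\big)\;\big(\gamma(g_2)\gamma(g_2^{-1})\big)\cdots .$$
Each piece after $\alpha$ now has the profile of $\kappa$, and the lengths are bounded. This proves the claim.

Finally, take two runs cut into pieces with equal profiles, of any lengths. Some state $q$ occurs at infinitely many cut points. By Ramsey's theorem, two of these points, other than the initial one, enclose an idempotent value. So the runs have the forms $\alpha\kappa\rho$ and $\alpha'\kappa'\rho'$ of the claim, where $\alpha,\alpha'$ have equal profiles and so do $\kappa,\kappa'$. Therefore
$$\alpha\kappa\rho\sim\alpha\kappa^\omega\sim\alpha'\kappa'^{\,\omega}\sim\alpha'\kappa'\rho',$$
and the aggregation is strong. ∎

## 5 A Doubly-exponential Lower Bound

For parity automata, exponentially many delay-aware states suffice [13]. Their aggregation $s_{\mathrm{prty}}$ maps a run to the largest color in its state sequence. We show that other conditions with the very same aggregation need a second exponential.

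**Theorem 5.** *For every $n\ge1$, there is an automaton $\mathfrak D_n$ with $3n+8$ states and colors, $n+2$ input letters, and two output letters such that*

1. *$s_{\mathrm{prty}}$ is a strong aggregation for $\mathfrak D_n$,*
2. *Player $O$ wins $\Gamma(L(\mathfrak D_n))$, and*
3. *for every $d$, every delay-aware winning strategy for $\Gamma^d(L(\mathfrak D_n))$ has at least $2^{2^{n-1}}$ states.*

In the game, Player $I$ slowly spells two words, and Player $O$ has to say whether they are equal. The aggregation cannot distinguish a letter $j$ from a factor $j\cdots j$ without larger letters. So we use words in which no such factor can be contracted, namely the words without bad $j$-pairs from [9]. They are given by
$$V_0=\{\varepsilon\},\qquad V_j=V_{j-1}\cup V_{j-1}\,j\,V_{j-1}.$$
We have $|V_1|=2$ and $|V_j|\ge|V_{j-1}|^2$, so $|V_n|\ge2^{2^{n-1}}$.

An *expansion* of $j_1\cdots j_m$ is a word $w_1\cdots w_m$ in which each $w_i$ begins and ends with $j_i$ and contains no larger letter. We allow $w_i=j_i$.

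**Lemma 7.** *Every word is an expansion of at most one element of $V_j$.*

*Proof.* We use induction on $j$, the case $j=0$ being trivial. Let $w$ be an expansion of $v\in V_j$. If $j$ does not occur in $w$, then $v\in V_{j-1}$, and the induction hypothesis applies. Otherwise $v=v'jv''$ with $v',v''\in V_{j-1}$. The part of $w$ before the first $j$ is an expansion of $v'$, and the part after the last $j$ is an expansion of $v''$. By induction, these parts determine $v'$ and $v''$. ∎

*Proof of Theorem 5.* Let $\Sigma_I=\{0,\dots,n+1\}$, $\Sigma_O=\{0,1\}$, and $H=2n+5$. The automaton has the following states.

- The *idle* states are the initial state $\iota$, the states $a_0,a_1$, and $p_j,q_j$ for $1\le j\le n+1$. They have pairwise distinct colors in $\{0,\dots,H-1\}$.
- The *hub* $h$ has color $H$.
- For $1\le j\le n+2$, the state $r_j$ has color $H+j$.

The transitions are as follows.

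- Every idle state loops on input $0$. On any other input, we move $\iota\to h$, $p_j\to r_j$, $q_j\to h$, and $a_b\to r_{n+2}$.
- On every input, we move $r_j\to q_j$ for $j\le n+1$, and $r_{n+2}\to\iota$.
- From $h$, input $j\ge1$ leads to $p_j$. Input $0$ with output $b$ leads to $a_b$.

Outputs matter only in the last case. The state sequence of a play consists of *sessions*
$$\iota^+\;(h\,p_{j_1}^+r_{j_1}q_{j_1}^+)\cdots(h\,p_{j_m}^+r_{j_m}q_{j_m}^+)\;h\,a_b^+\,r_{n+2},$$
possibly followed by one that never ends. The displayed session *spells* $j_1\cdots j_m$ and has the *answer* $b$.

For $v\in V_{n+1}$, let $g(v)=1$ if $v=x\,(n+1)\,x$ for some $x\in V_n$, and let $g(v)=0$ otherwise. For $N\ge1$, an *$N$-error* is a factor
$$u_0^N\,y_1\,u_1^N\cdots y_k\,u_k^N$$
of the state sequence such that, for some $v=j_1\cdots j_m\in V_{n+1}$,

- $(u_0,\dots,u_k)=(\iota,p_{j_1},q_{j_1},\dots,p_{j_m},q_{j_m},a_{1-g(v)})$, and
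- the largest color in the word $y_i$ is $H+j$ if $u_i=q_j$, and $H$ otherwise.

A run is accepting if, for some $N$, it contains no $N$-error.

1.) Let $\rho$ and $\rho'$ be cut into pieces with equal maximal colors, those of $\rho'$ having length at most $B$. Suppose that $\rho'$ is rejecting, and fix $N$. Then $\rho'$ contains an $(N+1)B$-error. In each of its factors $u_i^{(N+1)B}$, select a stretch of $N$ consecutive whole pieces.

The corresponding stretch of $\rho$ has length at least $N$, and its maximal color is that of $u_i$. So it contains only idle states. There are no transitions between different idle states, and their colors are distinct. Hence the stretch is a power of $u_i$.

The part of $\rho'$ between the stretches for $u_{i-1}$ and $u_i$ is a sequence of whole pieces. Its maximal color is that of $y_i$, and the same then holds for the corresponding part of $\rho$. Moving surplus idle states from the stretches into these parts does not change their maximal colors. Thus $\rho$ contains an $N$-error. As $N$ was arbitrary, $\rho$ is rejecting.

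2.) When Player $O$ has to answer, she considers the word spelled in the current session. If it is an expansion of some $v\in V_{n+1}$, she answers $g(v)$, which is well-defined by Lemma 7. Otherwise she answers $0$.

Suppose that a resulting run contains a $1$-error for some $v$. The error avoids $r_{n+2}$ and leads from $\iota$ to $a_{1-g(v)}$. So it lies in a single session and includes everything that session spells.

A word $y_i$ of maximal color $H$ contains no state $r_j$ and spells nothing. A word $y_i$ between $p_j$ and $q_j$ spells a word without letters above $j$. This word begins and ends with $j$, since $p_j$ can only be left through $r_j$, and $q_j$ can only be entered through $r_j$. Hence the session spells an expansion of $v$, and its answer is $g(v)$. This is a contradiction, so Player $O$ wins.

3.) Consider a delay-aware strategy for block size $d$ with fewer than $|V_n|$ states. We construct an input in stages $N=1,2,\dots$. Before each stage, the input $w$ built so far consists of whole blocks and leads $\mathfrak D_n$ to $\iota$, regardless of the outputs.

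For each $x\in V_n$, choose an input $w_x$ that starts at $\iota$, spells $x$, and ends in $p_{n+1}$. It loops at least $N$ times at each visit to an idle state, including the first and the last. By adding loops, we let it consist of whole blocks. There are $x\ne x'$ in $V_n$ such that the strategy reaches the same state on $ww_x$ and on $ww_{x'}$.

Next, choose an input $w'$ of whole blocks that continues from $p_{n+1}$, spells $(n+1)x$, asks for the answer, and returns to $\iota$. It also loops at least $N$ times at each visit to an idle state. Its last block consists of loops at $\iota$.

The outputs for all blocks of $w'$ except the last depend only on $w'$ and on the state of the strategy before $w'$. So the answer is the same on $ww_xw'$ and on $ww_{x'}w'$, however these inputs are continued. But
$$g\big(x\,(n+1)\,x\big)=1\qquad\text{and}\qquad g\big(x'\,(n+1)\,x\big)=0 .$$
Hence one of the two inputs produces an $N$-error. We continue with that one.

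In the limit, we obtain a play consistent with the strategy that contains an $N$-error for every $N$. So the strategy is not winning. ∎

The automaton $\mathfrak D_n$ is strongly $S$-aggregated for the cycle-absorbing semigroup $S=(\{0,\dots,3n+7\},\max)$. Hence Theorems 3 and 4 apply to it, and neither can be improved to a bound that is exponential in a polynomial in the sizes of the automaton and of $S$.

## 6 Conclusion

The following table shows what an aggregation by profiles guarantees for a game that Player $O$ wins with some lookahead.

| Semigroup | Strong aggregation | Weak aggregation |
|---|---|---|
| locally a group | finite-state strategies | finite-state strategies |
| cycle-absorbing, not locally a group | finite-state strategies | infinite memory may be needed |
| not cycle-absorbing | non-computable strategies may be needed | non-computable strategies may be needed |

Thus, the proviso in the framework of Winter and Zimmermann cannot be removed in general. Wherever the semigroup allows its removal, doubly-exponential memory suffices. For strong aggregations, this order is attained when the semigroup is allowed to grow with the automaton.

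The upper bounds are existence results. They provide a finite list of candidate strategies that depends only on the labeled transition structure. Selecting a winning one requires further information about the acceptance condition.

Three questions remain open. First, the top exponents in Theorems 4 and 5 differ polynomially. Second, we do not know whether exponentially many delay-aware states suffice for every fixed cycle-absorbing semigroup. Third, the counterexamples of Theorem 2 use the states recorded in a profile. Our positive results also cover monitors that forget these states, but such monitors might guarantee finite memory for additional semigroups.
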